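# Rising Rested Bandits with Unknown and Heavy-Tailed Noise: Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in rested bandits whose expected rewards are non-decreasing and concave. The guarantee of Fiandri, Metelli and Trovò for `R-ed-UCB` is the sum of a growth term and a noise term $K(\sigma T)^{2/3}(\log T)^{1/3}$, and it requires subgaussian noise with a known parameter $\sigma$. We strengthen the conclusion and weaken the hypothesis. The noise term splits into a part set by the actual noise level, which need not be known, and a part set by the rare rewards that the learner cannot rule out. For subgaussian noise with standard deviation $s$ and fixed $K$, these parts are $(sT)^{2/3}(\log\log T)^{1/3}$ and $\sqrt{\sigma T}(\log T)^{1/4}$. Under a bound $\sigma$ on the $r$-th moment norm, $r\in(1,2]$, the noise term is $(\sigma T)^{r/(2r-1)}$. For symmetric noise, the exponent $2/3$ is attained with no parameters and only a first moment. Our algorithm is anytime, and we prove a matching lower bound for each term, including the iterated logarithm when $K=2$.

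## 1. Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. In a *rising rested* bandit, each pull also improves the pulled arm, with diminishing returns. A typical example is online model selection, where the arms are learning algorithms and a pull is a training step.

The main theorem of Fiandri et al. (2024), which goes back to Metelli et al. (2022), bounds the regret of `R-ed-UCB` over $T$ rounds, for every $q\in[0,1]$, by

$$
\mathcal O\Big(KT^q\,\Upsilon_{\boldsymbol\mu}(m,q)+K(\sigma T)^{2/3}(\log T)^{1/3}\Big),\qquad m:=\lceil T/K\rceil. \tag{1}
$$

Here $\Upsilon_{\boldsymbol\mu}$ measures how long the arms keep growing. We treat their window parameter $\epsilon$ as fixed. Their bound evaluates $\Upsilon_{\boldsymbol\mu}$ at $\lceil(1-2\epsilon)T/K\rceil$, which changes only a constant once this number is at least $2$.

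The noise enters (1) through a subgaussian parameter $\sigma$ given to the algorithm. The bound does not improve when the actual noise is much smaller than $\sigma$. It says nothing when $\sigma$ is unavailable or the tails are heavy.

**Original Contribution.** We determine what noise costs in rising bandits, as a function of what is known about it.

- We design `R-ed-SG`, an anytime algorithm that tests whether the arms have stopped rising and then plays greedily. Its regret is at most a growth term $\Gamma_{\boldsymbol\mu}$, no larger in order than that of (1), plus the noise terms of Table 1 (Theorem 5).
- For symmetric noise, we remove all parameters and all moment conditions beyond the first (Theorem 6).
- We show that a policy which copes with early-rising arms must pay each of these terms (Theorems 1–4).

| Known about the noise $\xi$ | Noise term divided by $K$, up to an additive $\log(em)$ |
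|---|---|
| $\sigma^2$-subgaussian | $(sm)^{2/3}\Lambda^{1/3}+\sqrt{\sigma m}\,\log^{1/4}(e+\sigma m)$ |
| $\lvert\xi\rvert\le\sigma$ | $(sm)^{2/3}\Lambda^{1/3}+\sqrt{\sigma m}$ |
| $\mathbb E\lvert\xi\rvert^r\le\sigma^r$, $r>2$ | $(sm)^{2/3}\Lambda^{1/3}+(\sigma m)^{r/(2r-1)}$ |
| $\mathbb E\lvert\xi\rvert^r\le\sigma^r$, $1<r\le2$ | $(\sigma m)^{r/(2r-1)}$ |
| Symmetric | $(sm)^{2/3}\Lambda^{1/3}$ |

*Table 1: Orders of the noise term, with $\Lambda=\log\log(16+sm)$. The level $s$ is unknown to the learner. It is the largest standard deviation in the first three rows and the largest $\mathbb E|\xi|$ in the last.*

## 2. Related Works

**Rising Bandits.** Heidari et al. (2016) introduced the deterministic problem, and Metelli et al. (2022) the stochastic one. Song et al. (2026a, 2026b) extend the optimistic approach to combinatorial actions and known horizons. Both works keep the noise term of (1) and assume a known subgaussian parameter. Fiandri et al. (2025) analyze Thompson sampling after forced exploration, with Bernoulli or subgaussian rewards. We also let the arms rise before treating them as stationary, but the data decide for how long. Amichay and Mansour (2025) treat linear curves. Blum and Ravichandran (2025) and Li (2026) study competitive ratios, also under bounded multiplicative noise. We know of no regret bound for concave rising bandits that adapts to the variance or allows heavy tails.

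**Lower Bounds.** Fiandri et al. (2024) prove a $T^{2/3}$ lower bound by hiding a linear ramp in Gaussian noise, and our constructions build on this device. Their ramp lasts for the whole horizon, so its growth term is already of order $T$. Our ramps end early, which shows that the noise terms are needed in addition to the growth term.

**Unknown and Heavy-Tailed Noise.** For stationary bandits, Audibert et al. (2009) separate the roles of variance and range, and Bubeck et al. (2013) handle finite moments. Hiding the mean in rare large rewards is a standard lower-bound device. It is the obstacle to adaptation studied by Hadiji and Stoltz (2023), Genalti and Metelli (2026), and Do and Nguyen (2026). Symmetry is exploited by Tamás et al. (2024) and by Zhong et al. (2021), whose median filter we use.

**Techniques.** Comparing two windows whose width is proportional to the number of pulls comes from `R-ed-UCB`. Our deviation bound combines the inequality $e^{y-y^2}\le1+y$, as used by Cesa-Bianchi et al. (2007), with clipping in the spirit of Catoni (2012). The iterated-logarithm lower bound adapts the argument on disjoint stopping ranges that goes back to Farrell (1964).

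## 3. Problem Setting

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $X_i(n)=\mu_i(n)+\xi_i(n)$, where $\mu_i(n)\in[0,1]$. The noise variables $\xi_i(n)$ are independent and centered, and their laws may depend on $i$ and $n$. We regard all rewards as drawn in advance. The arm pulled at round $t$ is $I_t$, and $N_{i,t}$ counts the pulls of arm $i$ up to round $t$.

**Rising Bandits.** Let $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$. All instances in this paper satisfy the following condition.

**Assumption 1 (Rising).** Each sequence $\gamma_i(\cdot)$ is non-negative and non-increasing.

**Noise Model.** Let $\operatorname{clip}_x$ be the projection onto $[-x,x]$. The learner needs to know only how much clipping can move the mean of the noise.

**Assumption 2 (Skewness Budget).** There is a known function $\tau:\mathbb N\to[0,\infty)$, with $\tau(n)/n$ non-increasing, such that every noise variable satisfies
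$$|\mathbb E[\operatorname{clip}_x(\xi)]|\le x/n\qquad\text{for all } n\ge1 \text{ and } x>\tau(n).$$

Symmetric noise satisfies this with $\tau\equiv0$.

Call a non-empty class $\mathcal N$ of centered laws *solid* if, along with $\xi$, it contains $-\xi$ and every centered $\xi'$ with $\mathbb E\phi(\xi')\le\mathbb E\phi(\xi)$ for all convex $\phi$. The first four classes of Table 1 are solid. Let $Z_n$ be a Bernoulli variable of parameter $1/(2n)$, minus its mean. The *spike height* of $\mathcal N$ is
$$\tau_{\mathcal N}(n):=\sup\{x\ge0:\ xZ_n\in\mathcal N\}.$$

**Lemma 1.** *If $\mathcal N$ is solid and $\tau_{\mathcal N}$ is finite, then noise in $\mathcal N$ satisfies Assumption 2 with $\tau=\tau_{\mathcal N}$.*

We write $\mathcal B_s$ for the class of symmetric laws on $[-s,s]$. Every class of Table 1 contains $\mathcal B_\sigma$.

**Learning Problem.** For every $N\le T$, monotonicity gives $\sum_{n\le N}\mu_i(n)\le\frac NT\sum_{n\le T}\mu_i(n)$. Hence no allocation of the pulls beats the best single arm (Heidari et al., 2016). The regret of a policy $\pi$ is
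$$R(\pi,T):=\max_{i\in[K]}\sum_{n=1}^T\mu_i(n)-\mathbb E\sum_{t=1}^T\mu_{I_t}(N_{I_t,t}).$$

**Problem Characterization.** Let $m_t:=\lceil t/K\rceil$, so that $m=m_T$. The cumulative increment in (1) and our growth term are
$$\Upsilon_{\boldsymbol\mu}(m,q):=\sum_{l=1}^{m-1}\max_i\gamma_i(l)^q,\qquad \Gamma_{\boldsymbol\mu}:=K\max_i\sum_{l=1}^{T-1}\min\{1,m\gamma_i(l)\}.$$
The *minimal window* $b_t$ is the smallest power of two $h$ such that
$$h\ge16\log(em_t)\qquad\text{and}\qquad\tau(h)\le h^2/m_t. \tag{2}$$
It is non-decreasing in $t$, and we write $b:=b_T$.

**Lemma 2.**

1. *If $m\ge2$, then $\Gamma_{\boldsymbol\mu}\le3KT^q\Upsilon_{\boldsymbol\mu}(m,q)$ for every $q\in[0,1]$.*
2. *For the class $\|\xi\|_r\le\sigma$, $r\in(1,\infty]$, with $\tau=\tau_{\mathcal N}$, we have $b\ge(\sigma m)^{r/(2r-1)}$ and $b\asymp\log(em)+(\sigma m)^{r/(2r-1)}$. The exponent is $1/2$ for $r=\infty$.*
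3. *For the $\sigma^2$-subgaussian class with $\tau=\tau_{\mathcal N}$, we have $b\asymp\log(em)+\sqrt{\sigma m}\log^{1/4}(e+\sigma m)$.*

## 4. Lower Bounds for Rising Bandits with Unknown Noise

In this section, policies may be randomized and may know $T$. The proofs are in Appendix A.2.

### 4.1 Responsive Policies

A policy built only for stationary instances can achieve regret of order $\sqrt{KT}$ on them under bounded noise. Larger noise terms arise because the policy must also notice arms that rise. We formalize this with a weak requirement.

**Definition 1.** Let $M$ be an integer with $1\le M\le T/(2K)$. A policy is *$M$-responsive on $\mathcal N$* if its regret is at most $T/32$ on every instance with noise in $\mathcal N$ whose curves are constant from the $M$-th pull on.

On these instances, both $\Gamma_{\boldsymbol\mu}$ and $\inf_qKT^q\Upsilon_{\boldsymbol\mu}(m,q)$ are at most $KM$. Suppose a policy guarantees $C\ge1$ times either growth term, plus a noise term of at most $T/64$. It is then responsive with $M=\lfloor T/(64CK)\rfloor$, which is of order $m$. The bounds below therefore apply to every policy with a non-trivial guarantee of this form.

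### 4.2 Lower Bounds on Deterministic Instances

**Theorem 1 (Growth).** *Let $\pi$ be $M$-responsive on noiseless instances. For every integer $1\le h\le M/4$, there is a noiseless instance with $\Gamma_{\boldsymbol\mu}=K(h-1)$ and $R(\pi,T)\ge Kh/10$.*

The mere possibility of noise is also costly, even when no noise is present.

**Theorem 2 (Hidden Noise).**

1. *Let $\mathcal N$ be solid with finite spike height, let $\tau=\tau_{\mathcal N}$, and suppose $32\log(em)\le b\le m$. Every policy that is $M$-responsive on $\mathcal N$ suffers, on a noiseless stationary instance,*
$$R(\pi,T)\ge\frac K6\Big\lfloor\frac{bM}{8m}\Big\rfloor.$$
2. *Suppose $R(\pi,T)\le Tm^{-1/4}$ on all stationary instances with noise in $\mathcal B_1$. Then $R(\pi,T)\ge\frac K8(\lfloor\frac14\log_2m\rfloor-3)$ on a noiseless stationary instance.*

The first part explains condition (2). Over $h$ pulls, a ramp of slope $1/m$ contributes a total expected reward of order $h^2/m$. If the class allows a spike of that height, the whole ramp can be hidden in one reward that is likely never to arrive.

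### 4.3 Lower Bounds on Stochastic Instances

**Theorem 3 (Visible Noise).** *Let $s\in(0,1]$, and let $\pi$ be $M$-responsive on $\mathcal B_s$. On some stationary instance with noise in $\mathcal B_s$,*
$$R(\pi,T)\ge\frac K{11}\Big\lfloor\frac{(sM)^{2/3}}5\Big\rfloor.$$

A policy that adapts to an unknown level $s$ must pay slightly more.

**Theorem 4 (Unknown Noise Level).** *Let $K=2$. Fix $\sigma\in(0,1]$, $A\ge1$ and $\beta\in(0,2/3)$, and let $M$ be large enough in terms of these. Let $\pi$ be $M$-responsive on $\mathcal B_\sigma$. Suppose that, for all $s\in(0,\sigma]$ and $n\ge1$,*
$$R(\pi,T)\le A(n+M^\beta)+Q\,(sM)^{2/3}$$
*on every instance with noise in $\mathcal B_s$ whose curves are constant from the $n$-th pull on. Then*
$$Q\ge\frac{(\log\log M)^{1/3}}{500A}.$$

In the construction, the noise level increases in stages. At each of order $\log M$ stages, the policy must be prepared to abandon the arm, and it can afford a mistake at none of them.

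## 5. The `R-ed-SG` Algorithm

Once the slope of an arm is below $1/m$, its remaining growth is already paid for by $\Gamma_{\boldsymbol\mu}$. The algorithm therefore only has to certify that the slope is small.

### 5.1 Known Skewness Budget

For a power of two $h$, consider the windows of pulls
$$W_h^-:=\{h+1,\dots,2h\},\qquad W_h^+:=\{3h+1,\dots,4h\}.$$
Let $\widehat\mu^\pm_{i,h}$ be the average of the observations of arm $i$ in $W_h^\pm$. Let $\widehat V^\pm_{i,h}$ be the sum of their squared deviations from that average. Define
$$\ell(y):=1+\log(1+\log_2y),\qquad y\ge1.$$
For $h\ge b_t$, let $\mathcal S_{i,h,t}$ be the event that
$$\widehat\mu^+_{i,h}-\widehat\mu^-_{i,h}\le\frac h{m_t}\qquad\text{and}\qquad\max\big\{\widehat V^+_{i,h},\widehat V^-_{i,h}\big\}\le\frac{h^4}{m_t^2\,\ell(h/b_t)}. \tag{3}$$
The first inequality says that the observed slope is small. The second says that the observed noise is too weak to mask a larger slope.

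The *scale* $h_{i,t}$ of arm $i$ is the power of two with $4h_{i,t}\le N_{i,t-1}<8h_{i,t}$. The arm is *settled* at round $t$ if $N_{i,t-1}\ge4b_t$ and $\mathcal S_{i,h_{i,t},t}$ holds.

> **Algorithm 1: `R-ed-SG` (Rising Rested Settle-then-Greedy)**
>
> **Input:** number of arms $K$, skewness budget $\tau$.
>
> For $t=1,2,\dots$, breaking ties by index:
> - *Exploration.* If some arm is not settled, pull such an arm.
> - *Exploitation.* Otherwise, pull $I_t\in\arg\max_i\widehat\mu^+_{i,h_{i,t}}$.

**Regret Analysis.** The following is our main result. The algorithm does not know $T$, $p$ or $s$.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Let $p\in(1,2]$ and $s\ge0$ satisfy $\mathbb E|\xi_i(n)|^p\le s^p$ for all $i$ and $n$. Set*
$$\kappa:=\frac p{2p-1},\qquad d:=(sm)^\kappa,\qquad L:=\ell\big(\max\{1,d/b\}\big).$$
*Then, for every $T$,*
$$R(\texttt{R-ed-SG},T)\le176\,\Gamma_{\boldsymbol\mu}+C_pK\big(b+d\,L^{\kappa/2}\big), \tag{4}$$
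*where $C_p$ depends only on $p$.*

With Lemmas 1 and 2, the choice $p=2$ gives the first three rows of Table 1. For the fourth row, take $p=r$ and $s=\sigma$. Then $d\le b$ and $L=1$, so no logarithmic factor appears.

Under the assumptions of Fiandri et al. (2024), the standard deviation satisfies $s\le\sigma$. By Lemma 2, (4) is then at most a constant times (1) whenever $m\ge2$ and $(\log T)/T\le\sigma\le T$. The gain can be polynomial. For fixed $K$, $\sigma=1$ and $s\le T^{-1/4}$, the noise term falls from $T^{2/3}(\log T)^{1/3}$ to $\sqrt T(\log T)^{1/4}$. Theorem 2 shows that this order is exact.

### 5.2 Symmetric Noise

For symmetric noise, run Algorithm 1 with $\tau\equiv0$. Whenever it selects an arm, pull that arm three times and report the median of the three rewards as one observation. We call this policy `R-ed-SG-Med`. Its only input is $K$.

**Theorem 6.** *Let Assumption 1 hold, and let every $\xi_i(n)$ be symmetric with $\mathbb E|\xi_i(n)|\le s$. Then, for every $T$ and a universal constant $C$,*
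$$R(\texttt{R-ed-SG-Med},T)\le C\Big(\Gamma_{\boldsymbol\mu}+K(sm)^{2/3}\,\ell(1+sm)^{1/3}+K\log(em)\Big).$$

## 6. Conclusions and Future Works

The cost of noise in rising rested bandits has two sources. The noise that appears in the data can be handled adaptively, at the price of an iterated logarithm. The noise that could stay hidden must be paid for in advance, and for every solid class its cost is set by the spike height.

Two questions remain. Theorem 4 is proved for two arms, and we do not know whether the iterated logarithm persists when $K$ grows with $T$. We also assumed independent noise, whereas the rewards along a real training run are dependent.

## References

- O. Amichay, Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.
- J.-Y. Audibert, R. Munos, Cs. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 2009.
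- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- D. Berend, A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 2013.
- A. Blum, K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. *ALT*, 2025.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- T. N. Do, H. D. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
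- M. Fiandri, A. M. Metelli, F. Trovò. Rising rested bandits: lower bounds and efficient algorithms. arXiv:2411.14446, 2024.
- M. Fiandri, A. M. Metelli, F. Trovò. Thompson sampling-like algorithms for stochastic rising bandits. arXiv:2505.12092, 2025.
- G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.
- H. Hadiji, G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 2023.
- H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- X. Li. Prior-free competitive ratios for improving bandits. arXiv:2609.17595, 2026.
- A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. *ICML*, 2022.
- S. Song, Y. Yoon, S. Wang, W. Chen, J. Ok. Combinatorial rising bandits. *ICLR*, 2026a.
- S. Song, C. Gan, Y. Yoon, S. Wang, W. Chen, J. Ok. Rising multi-armed bandits with known horizons. arXiv:2602.10727, 2026b.
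- A. Tamás, Sz. Szentpéteri, B. Cs. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710, 2024.
- H. Zhong, J. Huang, L. F. Yang, L. Wang. Breaking the moments condition barrier: no-regret algorithm for bandits with super heavy-tailed payoffs. *NeurIPS*, 2021.

## Appendix A. Proofs and Derivations

We repeatedly use the following fact.

**(F)** The event $\{N_{i,T}\le h\}$ is determined by the first $h$ observations of arm $i$, the observations of the other arms, and the policy's random seed.

Indeed, the policy decides whether to make the $(h+1)$-th pull of arm $i$ before seeing its outcome.

### A.1 Proofs of Section 3

A convex function lies below its chords. Hence, for a solid class,
$$xZ_n\in\mathcal N\ \Longrightarrow\ \mathcal N\text{ contains every centered law on }\Big[-\frac x{2n},\ x\Big(1-\frac1{2n}\Big)\Big]. \tag{5}$$

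**Proof of Lemma 1.** If $n'\ge n$ and $xZ_{n'}\in\mathcal N$, then $(xn/n')Z_n\in\mathcal N$ by (5). So $\tau_{\mathcal N}(n)/n$ is non-increasing.

Let $\xi\in\mathcal N$, $\theta=1/(2n)$ and $x>\tau_{\mathcal N}(n)$. Realize $\xi$ as a non-decreasing function of a uniform variable $U$, and put $g(u):=\mathbb E[\xi\mathbf 1\{U>1-u\}]$. The function $g$ is concave and vanishes at $0$ and $1$.

The conditional expectation of $\xi$ given $\mathbf 1\{U>1-\theta\}$ has the law of $yZ_n$, where $y=g(\theta)/(\theta(1-\theta))$. By Jensen's inequality it belongs to $\mathcal N$, so $y<x$.

Let $\theta':=\mathbb P(\xi>x)$. If $\theta'>\theta$, then $g(\theta)>\theta x$, which contradicts $y<x$. So $\theta'\le\theta$, and concavity gives $g(\theta)\ge(1-\theta)g(\theta')$. Therefore
$$\mathbb E(\xi-x)_+\le g(\theta')\le\theta y\le x/(2n).$$
The same bound holds for $-\xi$. The claim follows from $\mathbb E\operatorname{clip}_x(\xi)=\mathbb E(-\xi-x)_+-\mathbb E(\xi-x)_+$. ∎

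**Proof of Lemma 2.** *Part 1.* Since $\min\{1,x\}\le x^q$, the terms with $l<m$ in $\Gamma_{\boldsymbol\mu}/K$ sum to at most $T^q\Upsilon_{\boldsymbol\mu}(m,q)$. The remaining terms sum to at most
$$m\sum_{l=m}^{T-1}\gamma_i(l)\le m\min\{1,T\gamma_i(m-1)\}\le mT^q\gamma_i(m-1)^q\le\frac m{m-1}T^q\Upsilon_{\boldsymbol\mu}(m,q).$$

*Part 2.* We have $\frac12(2n)^{-1/r}\le\|Z_n\|_r\le n^{-1/r}$, so $\sigma n^{1/r}\le\tau(n)\le4\sigma n^{1/r}$. Substitute this into (2).

*Part 3.* If $xZ_n$ is $\sigma^2$-subgaussian, then $\frac1{2n}\le\mathbb P(xZ_n\ge x/2)\le e^{-x^2/(8\sigma^2)}$.

For the converse, the Kearns–Saul inequality (Berend and Kontorovich, 2013) states that a centered Bernoulli variable of parameter $\theta$ is subgaussian with variance proxy $\frac{1-2\theta}{2\log((1-\theta)/\theta)}$, read as $1/4$ at $\theta=1/2$. For $\theta=1/(2n)$, this is at most $1/\log(2n)$.

Hence $\sigma\sqrt{\log(2n)}\le\tau(n)\le\sigma\sqrt{8\log(2n)}$, and we substitute this into (2). ∎

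### A.2 Proofs of Section 4

In every construction, arm $1$ pays exactly $1/2$. The *ramp* is $\rho(n):=\min\{1,n/M\}$.

**Lemma 3.** *Let $\pi$ be $M$-responsive on $\mathcal N$. Consider an instance with noise in $\mathcal N$ in which $\mu_i=\rho$, while the other curves are at most $1/2$ and constant from the $M$-th pull on. Then $\mathbb P(N_{i,T}\le M)\le1/8$.*

*Proof.* The optimal value is at least $T-M/2$, and the sum of the collected means never exceeds the optimal value. If $N_{i,T}\le M$, that sum is at most $T/2+M/2$, so the loss is at least $T/2-M\ge T/4$. Thus $\frac T4\mathbb P(N_{i,T}\le M)\le T/32$. ∎

Below, $\mathbb P_0$ refers to a base instance. Each alternative changes a single arm $i\ge2$.

**Proof of Theorem 1.** In the base instance, every arm $i\ge2$ pays exactly $\min\{n,h\}/M$. Since $M\le m$, we have $\Gamma_{\boldsymbol\mu}=K(h-1)$.

Replacing arm $i$ by the noiseless ramp preserves its first $h$ rewards. By (F) and Lemma 3, $\mathbb P_0(N_{i,T}\le h)\le1/8$. Each pull of such an arm loses at least $1/4$, so $R\ge\frac7{32}(K-1)h\ge Kh/10$. ∎

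**Proof of Theorem 2.** In the base instance, every arm $i\ge2$ pays exactly $0$.

*Part 1.* Let $h:=\lfloor bM/(8m)\rfloor$, and assume $h\ge1$. Then $h\le M$ and $h\le b/2$. The window $b/2$ satisfies the first condition of (2) at $t=T$, so it violates the second. Hence
$$\tau(h)\ge h\,\frac{\tau(b/2)}{b/2}>\frac{hb}{2m}\ge\frac{4h^2}M.$$
Put $x:=2h^2/M$. By (5), $\mathcal N$ contains every centered law on $[-x/h,x]$.

In the alternative, for $n\le h$, arm $i$ pays $x$ with probability $n/(2h^2)$ and $0$ otherwise. For $n>h$, it pays exactly $\rho(n)$. Its mean is $\rho$ and its noise lies in $\mathcal N$.

Its first $h$ rewards are all zero with probability at least $1/2$. By (F) and Lemma 3, $\frac12\mathbb P_0(N_{i,T}\le h)\le\frac18$. Thus $R\ge\frac38(K-1)h\ge Kh/6$ on the base instance.

*Part 2.* Let $h:=\lfloor\frac14\log_2m\rfloor-3\le T/2$, and assume $h\ge1$. In the alternative, arm $i$ pays $0$ or $2$ with equal probability. There, the event $\{N_{i,T}\le h\}$ loses at least $T/4$, so its probability is at most $4m^{-1/4}$.

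By (F), $\mathbb P_0(N_{i,T}\le h)\le2^h\cdot4m^{-1/4}\le1/2$. Thus $R\ge(K-1)h/4\ge Kh/8$. ∎

The next two proofs use the laws $P_{s,\delta}$ of Lemma 5 in Appendix B.

**Proof of Theorem 3.** Let $h:=\lfloor(sM)^{2/3}/5\rfloor$, and assume $h\ge1$. Then $sM\ge1$, so $h\le sM/5$.

In the base instance, the rewards of the arms $i\ge2$ have law $P_{s,0}$. In the alternative, the $n$-th reward of arm $i$ has law $P_{s,n/M}$ for $n\le h$, and equals $\rho(n)$ afterwards.

The divergence between the laws of the first $h$ rewards is at most $48h^3/(sM)^2\le1/2$. Pinsker's inequality, (F) and Lemma 3 give $\mathbb P_0(N_{i,T}\le h)\le\frac18+\frac12$. Thus $R\ge\frac3{16}(K-1)h\ge Kh/11$. ∎

**Proof of Theorem 4.** Suppose the conclusion fails. Increasing $Q$ if necessary, assume $1\le Q<(\log\log M)^{1/3}/(500A)$. Define
$$D:=\lceil96A\rceil,\qquad n_j:=\lceil M^\beta\rceil D^j,\qquad s_j:=\frac{(n_{j-1}/Q)^{3/2}}M.$$
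Let $J$ be the largest index with $n_J\le(\sigma M)^{2/3}$.

For large $M$, we have $n_J\le M/4$ and $n_0\ge4D^2Q^3$. Also $J\ge c\log M$ for some $c=c(A,\beta)>0$. It follows that $2n_j/M\le s_j\le\sigma$ for $1\le j\le J$.

*The instances.* Under $\mathbb P$, arm $2$ has mean $\rho$. For $n_{j-1}<n\le n_j$ with $1\le j\le J$, its $n$-th reward is $\rho(n_{j-1})$ plus a draw from $P_{s_j,(n-n_{j-1})/M}$. Its other rewards are noiseless.

Under $\mathbb P_j$, its first $n_{j-1}$ rewards have the same law as under $\mathbb P$. Every later reward is $\rho(n_{j-1})$ plus a draw from $P_{s_j,0}$.

*Where the policy stops.* Under $\mathbb P_j$, the noise lies in $\mathcal B_{s_j}$ and the curves are constant from pull $n_{j-1}$ on. The hypothesis gives $R\le3An_{j-1}$. Each pull of arm $2$ loses at least $1/4$, so
$$\mathbb P_j(N_{2,T}>n_j)\le12A/D\le1/8.$$
By (F) and Lemma 3, $\mathbb P_j(N_{2,T}\le n_{j-1})=\mathbb P(N_{2,T}\le n_{j-1})\le1/8$. Hence the event $E_j:=\{n_{j-1}<N_{2,T}\le n_j\}$ has $\mathbb P_j(E_j)\ge3/4$.

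*Change of measure.* The events $E_j$ are disjoint, so $\mathbb P(E_j)\le1/J$ for some $j$. By (F), $E_j$ depends on arm $2$ only through its first $n_j$ rewards. For these rewards, the divergence of $\mathbb P_j$ from $\mathbb P$ is at most $48n_j^3/(s_jM)^2=48D^3Q^3$. By data processing, for large $M$,
$$48D^3Q^3\ge\tfrac34\log J-\log2\ge\tfrac12\log\log M.$$
Since $D\le97A$ and $97\cdot96^{1/3}<500$, this is a contradiction. ∎

### A.3 Proofs of Section 5

To cover both theorems, we allow slightly more general observations. Set $\mu_i(0):=0$. Suppose that the $n$-th pull of arm $i$ reveals $Y_i(n)$, where the pairs $(Y_i(n),\xi_i(n))$ are independent and
$$\mu_i(n-1)\le Y_i(n)-\xi_i(n)\le\mu_i(n). \tag{6}$$

**Proposition 1.** *Under (6) and the hypotheses of Theorem 5, Algorithm 1 satisfies*
$$T\max_i\mu_i(T)-\mathbb E\sum_{t=1}^T\mu_{I_t}(N_{I_t,t})\le176\,\Gamma_{\boldsymbol\mu}+C_pK\big(b+dL^{\kappa/2}\big).$$

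Theorem 5 follows by taking $Y=X$.

Throughout, $h$ ranges over powers of two, and $C_p$ may change from line to line. The function $\ell$ is non-decreasing and satisfies
$$\ell(xy)\le\ell(x)+\ell(y)-1\le\ell(x)\ell(y),\qquad\ell(y)\le2y,\qquad\ell(2^j)\le2^j. \tag{7}$$
From (2) and the monotonicity of $\tau(n)/n$, we obtain
$$\tau(h)\le\frac{hb_t}{m_t}\ \text{ for }h\ge b_t,\qquad\sum_{h\ge b_t}e^{-h/8}\le m_t^{-2}. \tag{8}$$
Each value of $m_t$ occurs in at most $K$ rounds, so $\sum_tm_t^{-2}\le2K$.

The key lemma says that an arm which passes the test is rarely misjudged, however large its true noise is.

**Lemma 4.** *Fix $i$, $t$, $h\ge b_t$ and $u\ge1$. Each of the events*
$$\mathcal S_{i,h,t}\cap\Big\{\mu_i(3h)-\widehat\mu^+_{i,h}\ge\frac{uh}{m_t}\Big\},\qquad\mathcal S_{i,h,t}\cap\Big\{\widehat\mu^-_{i,h}-\mu_i(2h)\ge\frac{uh}{m_t}\Big\}$$
*has probability at most $2e^{-u\ell(h/b_t)/8}+2e^{-h/8}$.*

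*Proof.* Let $f(y):=1+\operatorname{clip}_{1/2}(y)$, which is positive and non-decreasing. We have $e^{y-y^2}\le1+y$ on $[-1/2,1/2]$, and clipping to this interval does not decrease $y-y^2$. Hence $f(y)\ge e^{y-y^2}$ for all real $y$.

Write $\ell=\ell(h/b_t)$, and set
$$z:=\frac{h^2}{m_t},\qquad a:=uz,\qquad\lambda:=\frac14\min\Big\{\frac\ell z,\frac ha\Big\}.$$
By (7) and (8), $1/(2\lambda)\ge2z/\ell>zb_t/h\ge\tau(h)$. Assumption 2 then gives
$$\mathbb Ef(\pm\lambda\xi_i(n))=1\pm\lambda\,\mathbb E\operatorname{clip}_{1/(2\lambda)}(\xi_i(n))\le1+\frac1{2h}.$$
By independence, $\Pi:=\prod_{n\in W_h^+}f(-\lambda\xi_i(n))$ satisfies $\mathbb E\Pi\le e^{1/2}\le2$.

On the first event, (6) gives, for $n\in W_h^+$,
$$-\xi_i(n)\ge\mu_i(3h)-Y_i(n)\ge y_n:=\frac ah+\widehat\mu^+_{i,h}-Y_i(n).$$
Here $\sum_ny_n=a$ and $\sum_ny_n^2=a^2/h+\widehat V^+_{i,h}\le a^2/h+z^2/\ell$. Our choice of $\lambda$ gives $\lambda\sum_ny_n^2\le a/4+z/4\le a/2$. Therefore
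$$\Pi\ge\prod_nf(\lambda y_n)\ge e^{\lambda a/2}=e^{\min\{u\ell,h\}/8}.$$
Markov's inequality proves the first bound.

For the second, use the product of $f(\lambda\xi_i(n))$ over $W_h^-$. On that event, $\xi_i(n)\ge Y_i(n)-\mu_i(2h)\ge a/h+Y_i(n)-\widehat\mu^-_{i,h}$, and the same computation applies. ∎

**Proof of Proposition 1.** We may assume $s>0$, since the case $s=0$ follows by letting $s\downarrow0$. Let $\bar\xi^\pm_{i,h}$ and $\|\xi^\pm_{i,h}\|$ be the average and the Euclidean norm of the noise of arm $i$ on $W_h^\pm$. Lemma 6 in Appendix B gives
$$\mathbb E|\bar\xi^\pm_{i,h}|\le2sh^{1/p-1},\qquad\mathbb E\|\xi^\pm_{i,h}\|\le sh^{1/p}. \tag{9}$$
Note that $1/\kappa=2-1/p$, so $sd^{1/p-1}=d/m$.

Let $\star$ maximize $\mu_i(T)$. The loss $\mu_\star(T)-\mu_{I_t}(N_{I_t,t})$ of any round is at most $1$. In an exploitation round, the greedy choice ensures that the loss is at most $G_t+U_t+O_t$, where
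$$
\begin{aligned}
G_t&:=\mu_\star(T)-\mu_\star(3h_{\star,t}),\\
U_t&:=\min\big\{1,(\mu_\star(3h_{\star,t})-\widehat\mu^+_{\star,h_{\star,t}})_+\big\},\\
O_t&:=\min\big\{1,(\widehat\mu^+_{I_t,h_{I_t,t}}-\mu_{I_t}(N_{I_t,t}))_+\big\}.
\end{aligned}
$$
Set these quantities to zero in exploration rounds. We bound their sums, and then the number of exploration rounds.

*Step 1: remaining growth.* Let $F_{l,t}$ be the union of the events $\mathcal S_{\star,h,t}$ over $h\ge b_t$ with $3h\le l$. Arm $\star$ is settled in every exploitation round, so
$$G_t\le\sum_{l=1}^{T-1}\gamma_\star(l)\mathbf 1_{F_{l,t}}.$$
Put $g:=m_t\gamma_\star(l)$. We claim that
$$\mathbb P(F_{l,t})\le8e^{-g/16}+4m_t^{-2}. \tag{10}$$
For $g<33$, the right-hand side exceeds $1$. Otherwise, let $u:=(g-1)/2\ge16$.

If $3h\le l$, concavity gives $\mu_\star(3h)-\mu_\star(2h)\ge gh/m_t$. So, on $\mathcal S_{\star,h,t}$,
$$\big(\mu_\star(3h)-\widehat\mu^+_{\star,h}\big)+\big(\widehat\mu^-_{\star,h}-\mu_\star(2h)\big)\ge\frac{2uh}{m_t},$$
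and one of the two events of Lemma 4 occurs. For $h=2^jb_t$, we have $e^{-u\ell(2^j)/8}\le e^{-u/8}(1+j)^{-2}$. Summing over $j$ and using (8) proves (10).

For $\gamma>0$, we have $\sum_{t\le T}e^{-m_t\gamma/16}\le K\min\{m,16/\gamma\}$. Since $\sum_l\gamma_\star(l)\le1$, we conclude that
$$\sum_t\mathbb EG_t\le128\,\Gamma_{\boldsymbol\mu}+8K.$$

*Step 2: underestimation.* We have $U_t\le\sum_{h\ge b_t}U_{t,h}$, where
$$U_{t,h}:=\mathbf 1_{\mathcal S_{\star,h,t}}\min\big\{1,(\mu_\star(3h)-\widehat\mu^+_{\star,h})_+\big\}.$$
Integrating the tail bound of Lemma 4 over $[0,1]$ gives $\mathbb EU_{t,h}\le17h/m_t+2e^{-h/8}$. By (6) and (9), we also have $\mathbb EU_{t,h}\le2sh^{1/p-1}$.

Use the first bound for $h\le(sm_t)^\kappa$ and the second for larger $h$. Summing the two geometric series and using (8),
$$\mathbb EU_t\le C_p\frac{(sm_t)^\kappa}{m_t}+2m_t^{-2}.$$
As $\sum_{j\le m}j^{\kappa-1}\le m^\kappa/\kappa$, this yields $\sum_t\mathbb EU_t\le C_pKd+4K$.

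*Step 3: overestimation.* If arm $i$ is exploited at scale $h$, then $N_{i,t}>4h$, and (6) gives $O_t\le\min\{1,|\bar\xi^+_{i,h}|\}$. There are at most $4h$ such rounds, and none unless $N_{i,T}>3h$.

By (F), the event $\{N_{i,T}>3h\}$ is independent of $\bar\xi^+_{i,h}$. Hence
$$\sum_t\mathbb EO_t\le\sum_i\sum_h4h\,\mathbb P(N_{i,T}>3h)\min\{1,2sh^{1/p-1}\}.$$
The terms with $h\le d$ sum to at most $8Kd$. For $h>d$, the minimum is at most $2d/m$. Moreover, $\sum_h4h\mathbf 1\{N_{i,T}>3h\}\le\frac83N_{i,T}$. Since $\sum_iN_{i,T}=T\le Km$, we obtain $\sum_t\mathbb EO_t\le14Kd$.

*Step 4: exploration.* Fix an arm $i$. At most $4b$ of its pulls have $N_{i,t-1}<4b$. Every other exploration pull takes place at a scale $h\ge b$, with $h<T$, at which (3) has failed. Each scale accounts for at most $4h$ pulls.

If $\gamma_i(h)>1/(6m)$, then $\Gamma_{\boldsymbol\mu}/K\ge h/6$ by concavity. Together, these scales account for at most $48\,\Gamma_{\boldsymbol\mu}/K$ pulls.

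For the other scales, we first compare the tests at rounds $t$ and $T$. Let $\eta:=m/m_t\ge1$, and let $h'$ be the power of two in $[\eta b_t,2\eta b_t)$. Then $h'\ge16\eta\log(em_t)\ge16\log(em)$, and (8) gives $\tau(h')\le h'^2/m$. So $b\le2\eta b_t$. By (7), for $h\ge b$,
$$m_t^2\,\ell(h/b_t)\le m_t^2\,\ell(2\eta)\,\ell(h/b)\le4m^2\,\ell(h/b). \tag{11}$$

Now suppose $h\ge b$ and $\gamma_i(h)\le1/(6m)$. By (6), the values $Y_i(n)-\xi_i(n)$ vary by at most $h/(2m)$ across the two windows, and by at most $h/(6m)$ within each. Thus
$$\widehat\mu^+_{i,h}-\widehat\mu^-_{i,h}\le\frac h{2m}+|\bar\xi^+_{i,h}|+|\bar\xi^-_{i,h}|,\qquad\sqrt{\widehat V^\pm_{i,h}}\le\frac{h^{3/2}}{6m}+\|\xi^\pm_{i,h}\|.$$
By (11) and $\ell(h/b)\le h$, a failure of (3) at any round $t\le T$ implies
$$|\bar\xi^+_{i,h}|+|\bar\xi^-_{i,h}|>\frac h{2m}\qquad\text{or}\qquad\max_\pm\|\xi^\pm_{i,h}\|>\frac{h^2}{4m\sqrt{\ell(h/b)}}.$$
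This event does not depend on $t$. By (9) and Markov's inequality, its probability is at most $16\sqrt{\ell(h/b)}\,(d/h)^{1/\kappa}$.

Let $H:=\max\{b,dL^{\kappa/2}\}$. The scales $h\le H$ account for at most $8H$ pulls. Since $H/b\le L\max\{1,d/b\}$, (7) gives $\ell(H/b)\le L+\ell(L)\le3L$. For $h>H$, it follows that
$$\ell(h/b)\le3L\,\ell(h/H),\qquad(d/h)^{1/\kappa}\le L^{-1/2}(H/h)^{2-1/p}.$$
The expected number of exploration pulls at these larger scales is therefore at most
$$64H\sum_{h>H}\sqrt{3\ell(h/H)}\,(H/h)^{1-1/p}\le C_pH.$$

Summing over the arms, the expected number of exploration rounds is at most $48\,\Gamma_{\boldsymbol\mu}+C_pKH$. Adding the four steps and using $b\ge16$ and $L\ge1$ completes the proof. ∎

**Proof of Theorem 6.** We may assume $T\ge3$. Set $T':=\lfloor T/3\rfloor$ and $\mu_i'(n):=\mu_i(3n)$. These curves satisfy Assumption 1. By subadditivity of $x\mapsto\min\{1,x\}$, their growth term at horizon $T'$ is at most $\Gamma_{\boldsymbol\mu}$.

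Let $Y_i(n)$ be the median of the $n$-th triple of rewards of arm $i$. Let $\xi'_i(n)$ be the median of the corresponding noise variables. The median is monotone and commutes with translations, so (6) holds for $(Y,\xi',\mu')$.

Each $\xi'$ is symmetric, so Assumption 2 holds with $\tau\equiv0$. If $|\xi'|>y$, then two of the three underlying variables $\zeta_1,\zeta_2,\zeta_3$ exceed $y$ in absolute value. Using $y\,\mathbb P(|\zeta_j|>y)\le s$, we get
$$\mathbb E[\xi'^2]\le\sum_{j<k}\int_0^\infty2y\,\mathbb P(|\zeta_j|>y)\,\mathbb P(|\zeta_k|>y)\,dy\le6s^2.$$
Proposition 1 therefore applies at horizon $T'$, with $p=2$, noise level $\sqrt6\,s$, and a minimal window between $16$ and $32\log(em)$. Its left-hand side $R'$ satisfies
$$R'\le176\,\Gamma_{\boldsymbol\mu}+CK\big(\log(em)+(sm)^{2/3}\ell(1+sm)^{1/3}\big).$$

It remains to return to the original rounds. Since $\gamma_i(n)\le1/n$, we have $T\mu_i(T)\le3T'\mu_i'(T')+4$. The $n$-th triple of arm $i$ has total mean at least $3\mu_i'(n-1)$. Replacing $\mu_i'(n-1)$ by $\mu_i'(n)$ in all triples changes the total by at most $3K$, by telescoping. Hence
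$$R(\texttt{R-ed-SG-Med},T)\le3R'+3K+4.\qquad∎$$
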